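# The minimum rank of long products of pattern matrices with applications to time-varying structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern matrix prescribes which entries of a real matrix are zero, nonzero or arbitrary. Its symbolic powers enclose all products of matrices with that pattern, but the enclosure is not exact. In this paper, we determine how much of the lost rank information can be recovered when the factors are chosen independently. We give a graph formula, computable in polynomial time, for the minimum rank of long products with a given $n\times n$ pattern. This rank is always attained with $24n^2$ factors, and some patterns need at least $n^2-n$. Symbolic powers can underestimate it by $n$. We then consider discrete-time systems with time-varying parameters. The worst-case dimension of the reachable output space over an unbounded horizon is computable for two outputs and uncomputable for three.

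## I. Introduction

A strong structural property is one that holds for all parameter values compatible with a given pattern. Jia et al. [1] studied controllability for patterns with zero, nonzero and arbitrary entries. Shali, van Waarde, Camlibel and Trentelman [2] introduced an arithmetic for such patterns. Their addition describes sums of real matrices exactly, whereas their multiplication gives only an enclosure. Writing $\mathcal P(\mathcal A)$ for the class of real matrices with pattern $\mathcal A$, one has

$$\mathcal P(\mathcal A)^k:=\{A_k\cdots A_1 \mid A_1,\dots,A_k\in\mathcal P(\mathcal A)\}\subset\mathcal P(\mathcal A^k).\tag{1}$$

This inclusion underlies their rank test for output controllability [2, Theorem 6].

The best possible improvement of this approach, as long as the factors are treated independently, is to use the left-hand side of (1) itself. That set also consists precisely of the transition matrices of discrete-time systems whose parameters vary within the pattern. Strong structural state controllability of such systems was characterized in [3] for zero/nonzero patterns.

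In this paper, we determine how far this improvement can be carried out. First, we find the minimum rank on both sides of (1) for large $k$. On the left, each strongly connected component contributes either the largest number of vertices covered by disjoint cycles, or nothing. Second, we show that the worst-case number of factors needed to reach this rank is $\Theta(n^2)$. Third, we show that no exact algorithm exists for the corresponding problem with inputs and three outputs, although one exists for two outputs.

The closest earlier results are the following. Poljak [4] determined the *maximum* rank of powers of a matrix with a given pattern. Patterns that allow a vanishing power of a single matrix are called potentially nilpotent, see, e.g., [5]. For finite sets of integer matrices, the existence of a zero product is undecidable [6], and length bounds for zero or minimum-rank products are known under additional assumptions [7], [8]. These bounds do not cover pattern classes. In control theory, time variation is known to remove decentralized fixed modes [9] and to permit deadbeat output feedback for single-input single-output plants [10], [11]. Our zero products are in the same spirit, but here every entry may vary and prescribed entries must stay nonzero. To our knowledge, the rank formula, the quadratic upper bound and the threshold at three outputs are new.

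Section II contains the results on products, Section III applies them to structured systems, and Section IV concludes the paper.

## II. Products of pattern matrices

We first recall the notation of [2]. The class $\mathcal P(\mathcal A)$ of a matrix $\mathcal A$ over $\{0,*,?\}$ consists of the real matrices that are zero where $\mathcal A$ has $0$ and nonzero where it has $*$. It is invariant under multiplication by invertible diagonal matrices on either side.

For $\mathcal A\in\{0,*,?\}^{n\times n}$, the graph $G$ has vertices $1,\dots,n$ and an arc $j\to i$ whenever $\mathcal A_{ij}\ne0$. This is a *$*$-arc* if $\mathcal A_{ij}=*$. In the arithmetic of [2], the entry $(\mathcal A^k)_{ij}$ is $0$ if there is no walk of length $k$ from $j$ to $i$. It is $*$ if there is exactly one such walk and that walk uses only $*$-arcs. Otherwise, it is $?$.

A *cycle family* is a possibly empty set of vertex-disjoint directed cycles, with loops allowed. Its *size* is the number of vertices it covers. By a *component* we mean a strongly connected component.

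**Definition 1.** For a component $H$, let $\nu(H)$ be the largest size of a cycle family in $H$. The component is *rigid* if exactly one family has this size and that family uses only $*$-arcs. We define
$$\sigma(\mathcal A)=\sum_{H\text{ rigid}}\nu(H),\qquad \rho_k(\mathcal A)=\min\{\operatorname{rank}X\mid X\in\mathcal P(\mathcal A)^k\}.$$

The sequence $\rho_k(\mathcal A)$ is nonincreasing. The number $\sigma(\mathcal A)$ is computable in polynomial time. Indeed, weighted bipartite matching finds a largest cycle family, and this family is unique exactly when deleting any one of its arcs lowers $\nu(H)$.

**Theorem 1.** *For every $\mathcal A\in\{0,*,?\}^{n\times n}$ and $k\ge1$, we have $\rho_k(\mathcal A)\ge\sigma(\mathcal A)$, with equality if $k\ge24n^2$. For every $n\ge2$, there is a pattern for which the inequality is strict for all $k<n^2-n$.*

The main task is to construct a short zero product for a nonrigid component. We will find a product $K$ of $O(n)$ factors such that each suitably rescaled repetition of $K$ removes one more dimension.

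### A. Rigid components

A product $A_k\cdots A_1$ is represented by the *unrolled graph*, with vertices $(i,t)$ and an arc $(j,t-1)\to(i,t)$ of weight $(A_t)_{ij}$ for each arc $j\to i$. A *linking* is a set of vertex-disjoint paths from the first layer to the last. By the Cauchy–Binet formula, each minor of the product is a signed sum of the weights of the linkings with the corresponding end sets.

**Lemma 1.** *If $G$ is strongly connected and rigid, then $\rho_k(\mathcal A)\ge\nu(G)$ for all $k$, with equality if $k\ge n$.*

*Proof.* Let $\Gamma$ be the largest cycle family and $I$ its vertex set. Consider a linking from $I\times\{0\}$ to $I\times\{k\}$. Form a bipartite multigraph with one edge from column $j$ to row $i$ for each use of the arc $j\to i$. Since the end sets agree, row $i$ and column $i$ have the same degree, which is at most $k$. Add idle edges between them until that degree is $k$.

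By König's theorem [12], the resulting multigraph is a union of $k$ perfect matchings. The nonidle edges of each matching form a cycle family. The sizes of these families sum to $k\nu(G)$, so each of them is $\Gamma$. Hence the only such linking is the one that follows $\Gamma$. The $I\times I$ minor of every product is therefore nonzero.

Conversely, $\operatorname{rank}A^n$ is the number of nonzero eigenvalues of $A$. This is the degree of $\det(I_n-sA)$, which is at most $\nu(G)$. ∎

### B. Nonrigid components

A polynomial is *multi-affine* if it has degree at most one in each variable. The irreducible factors of such a polynomial involve disjoint sets of variables. The following elementary fact lets us work over $\mathbb R$ throughout.

**Lemma 2.** *Let $g$ be an irreducible real multi-affine polynomial. Given finitely many real polynomials not divisible by $g$, there is a real zero of $g$ at which none of them vanishes.*

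*Proof.* Let $h$ be their product. Write $g=ax+b$, where $a\ne0$ and $a,b$ do not involve the variable $x$. Division gives $a^Nh=ug+h_0$ for some $N$, with $h_0$ free of $x$. Since $g$ is prime and divides neither $a$ nor $h$, we have $h_0\neq0$. Choose the other variables so that $ah_0\ne0$, and set $x=-b/a$. ∎

We first find a matrix that loses eigenvalues while retaining a useful minor.

**Lemma 3.** *Let $G$ be strongly connected and nonrigid, and let $m\ge n$. There are a cycle family $\Gamma$ of size $r<\nu(G)$, with vertex set $I$, and a matrix $A_0\in\mathcal P(\mathcal A)$ such that $A_0^m$ has rank $r$ and its $I\times I$ submatrix is nonsingular.*

*Proof.* Write $\nu=\nu(G)$. Let $A$ have an independent variable on each arc, and let $E=\operatorname{diag}(e_1,\dots,e_n)$ contain further variables. Expand
$$\det(E-sA)=\sum_k c_ks^k.$$
Then $c_k$ is a signed sum of distinct monomials $m_\Gamma$, one for each cycle family $\Gamma$ of size $k$. Here $m_\Gamma$ is the product of the arc variables of $\Gamma$ and the $e_i$ of the uncovered vertices.

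Call the $e_i$ and the variables of $*$-arcs *protected*. Since $G$ is nonrigid, $c_\nu$ has an irreducible factor $g$ that is not a constant multiple of a protected variable. In particular, $g\nmid c_0$. Let $r$ be the largest index with $g\nmid c_r$. Then $r<\nu$.

We claim that some monomial of $c_r$ is divisible by no monomial of $g$. Write $c_\nu=gh$. Each product of a monomial of $g$ and a monomial of $h$ occurs in $c_\nu$. It thus uses every row and column of $E-sA$ once and contains $\nu$ arc variables. Consequently, all monomials of $g$ use the same row set $S$, the same column set $T$ and the same number $\kappa$ of arc variables.

Let $u$ be the coefficient of $s^\kappa$ in the $S\times T$ minor of $E-sA$, and let $v_j$ be the coefficient of $s^j$ in the complementary minor. By Laplace expansion, the terms of $c_k$ that match $S$ to $T$ using $\kappa$ arc variables sum to $\pm uv_{k-\kappa}$. Thus $gh=\pm uv_{\nu-\kappa}$. The polynomials $g,u$ involve only rows in $S$, and $h,v_{\nu-\kappa}$ involve only the other rows, so $u$ is a constant multiple of $g$. If the claim failed, then $c_r=\pm uv_{r-\kappa}$ would be divisible by $g$, a contradiction.

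Choose a monomial $m_\Gamma$ as in the claim, and let $I$ be the vertex set of $\Gamma$. Let $\xi$ be the point where the variables of $m_\Gamma$ are $1$ and all others are $0$. Then $g(\xi)=0$. Consider the square linear system in $x_0,\dots,x_m\in\mathbb R^n$ given by
$$Ex_t=Ax_{t-1}\quad(1\le t\le m),\qquad (x_0)_i=0\quad(i\notin I),\qquad (x_m)_i=0\quad(i\in I).$$
Let $\Delta(E,A)$ be its determinant. At $\xi$, the first equations say that $x_1,\dots,x_m$ vanish outside $I$ and that $x_0,\dots,x_{m-1}$ vanish on $I$. Together with the boundary conditions, they force the zero solution. Hence $\Delta(\xi)\ne0$, and so $g\nmid\Delta$.

By Lemma 2, there is a real point at which $g=0$, $\Delta\ne0$ and all protected variables are nonzero. At this point, set $A_0=E^{-1}A\in\mathcal P(\mathcal A)$. All $c_k$ with $k>r$ vanish, so $A_0$ has at most $r$ nonzero eigenvalues and $\operatorname{rank}A_0^m\le r$. Finally, $\Delta\ne0$ says that the $I\times I$ submatrix of $A_0^m$ is nonsingular. ∎

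The next lemma turns a single loss of rank into a zero product. We call a vector *full* if none of its entries is zero.

**Lemma 4.** *Let $V\in\mathbb R^{N\times q}$, $Z\in\mathbb R^{q\times N}$ and $Q(d)=Z\operatorname{diag}(d)V$. Suppose that $d^0$, $Va$ and $Z^\top b$ are full, and that*
$$\operatorname{rank}Q(d^0)=q-1,\qquad Q(d^0)a=0,\qquad b^\top Q(d^0)=0.$$
*Then $Q(d^q)\cdots Q(d^1)=0$ for some full real vectors $d^1,\dots,d^q$.*

*Proof.* Let $S_k$ be the set of $X\in\mathbb R^{q\times k}$ whose column space contains the image of some product of $q-k$ matrices $Q(d)$, each with $d$ full. We show by downward induction that $S_k$ is Zariski dense for $1\le k\le q$, that is, no nonzero polynomial vanishes on it. This holds for $S_q$, which consists of the invertible matrices.

Suppose that $S_k$ is Zariski dense. Let $\Omega$ be the set of pairs $(X,y)$, with $X=[\,x\ \ X'\,]\in\mathbb R^{q\times k}$ and $y\in\ker Z$, for which $Vx$ and $y$ are full. This set is Zariski open in $\mathbb R^{q\times k}\times\ker Z$. It is nonempty, as we may take $x=a$ and $y=\operatorname{diag}(d^0)Va$. On $\Omega$, define
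$$d(x,y)_i=\frac{y_i}{(Vx)_i},\qquad \Phi(X,y)=Q(d(x,y))X'.$$
We have $Q(d(x,y))x=Zy=0$. If $k=1$, any point of $\Omega$ with $X\in S_1$ therefore gives the desired zero product. If $k\ge2$, then $X\in S_k$ implies $\Phi(X,y)\in S_{k-1}$.

For $k\ge 2$, we show that $\Phi(\Omega)$ contains a nonempty Euclidean open set. For $b'$ near $b$, put
$$d'_i=d^0_i\,\frac{(Z^\top b)_i}{(Z^\top b')_i}.$$
Then $b'^\top Q(d')=0$. By continuity, $Q(d')$ has rank $q-1$ and a kernel vector $x$ near $a$. The vector $y=\operatorname{diag}(d')Vx$ is full, lies in $\ker Z$, and satisfies $d(x,y)=d'$. Thus $\Phi(\Omega)$ contains every $Y\in\mathbb R^{q\times(k-1)}$ with $b'^\top Y=0$.

Now take $Y_0$ with $k-1$ independent columns orthogonal to $b$. Every $Y$ near $Y_0$ is annihilated by some $b'$ near $b$, namely the orthogonal projection of $b$ onto $\ker Y^\top$. Hence $\Phi(\Omega)$ contains a neighbourhood of $Y_0$.

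If a polynomial $f$ vanishes on $S_{k-1}$, then the rational function $f\circ\Phi$ vanishes on the Zariski dense set $\Omega\cap(S_k\times\ker Z)$, and hence on $\Omega$. So $f$ vanishes near $Y_0$, and $f=0$. This completes the induction. ∎

To satisfy the hypotheses of Lemma 4 with only $O(n)$ factors, we need a connectivity estimate. Let $G$ be strongly connected and contain a cycle. Let $\delta$ be the greatest common divisor of its cycle lengths. Its vertices split into classes $N_t$, indexed modulo $\delta$, such that all arcs lead from some $N_{t-1}$ to $N_t$ [12].

The *split graph* has nodes $i^-$ and $i^+$ for each vertex $i$. It has a *vertex arc* $i^-\to i^+$ of delay $0$, and an arc $j^+\to i^-$ of delay $1$ for each arc $j\to i$ of $G$. A cycle family $\Gamma$ gives disjoint cycles in the split graph. Reversing their arcs and negating their delays produces the *residual graph* $G_\Gamma$. We unroll either graph on the nodes $(i^\pm,t)$ with $t\in\mathbb Z$ and $i\in N_t$, letting each arc advance $t$ by its delay.

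**Lemma 5.** *Suppose that $\Gamma$ has size $r$ with $0<r<\nu(G)$. In the unrolled residual graph, every node at time $0$ can be reached from every other such node by a walk within $|t|\le10n$.*

*Proof.* The split graph is strongly connected. So is $G_\Gamma$, because an original arc of $\Gamma$ can be bypassed along the rest of its reversed cycle. Arcs of delay $1$ leave plus nodes, and arcs of delay $-1$ leave minus nodes. Hence every simple path or cycle has delay in $[-n,n]$.

A reversed cycle of $\Gamma$ has negative delay. To find a positive cycle, take a largest family $\Gamma'$. In the split graph, the arcs of $\Gamma'\setminus\Gamma$ and the reversed arcs of $\Gamma\setminus\Gamma'$ form a subgraph of $G_\Gamma$ with equal in- and out-degrees. Its total delay is $\nu(G)-r>0$, so it contains a cycle of positive delay.

The cycle delays of $G_\Gamma$ are multiples of $\delta$, and they generate the group $\delta\mathbb Z$. Indeed, the bypasses turn any cycle of $G$ into a closed walk of $G_\Gamma$, and each bypass changes the delay by that of a reversed cycle of $\Gamma$.

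Fix nodes $u,v$ belonging to the class $N_0$. For each simple cycle $\gamma$ of $G_\Gamma$, choose simple paths $\alpha$ from $u$ to a node of $\gamma$ and $\beta$ from that node back to $u$. Call the closed walk $\alpha\gamma^j\beta$ *short* if $j\ge0$ and $j\,|\mathrm{delay}(\gamma)|\le3n$. Every initial segment of a short walk has delay in $[-5n,5n]$.

Taking $j=0,1$ shows that the delays of short walks generate $\delta\mathbb Z$ as a group. They also have both signs, since the largest allowed $j$ gives $j\,|\mathrm{delay}(\gamma)|>2n$ whenever $\mathrm{delay}(\gamma)\neq0$. An additive submonoid of $\mathbb Z$ with elements of both signs is a group. Thus every multiple of $\delta$ is a sum of delays of short walks.

Choose a simple path from $u$ to $v$, with delay $\theta\in\delta\mathbb Z$, and write $-\theta$ as such a sum. Order the summands by taking a nonpositive one when the partial sum is nonnegative, and a positive one otherwise. Once this is impossible, the remaining partial sums move monotonically to $-\theta$. All partial sums therefore lie in $[-5n,5n]$. Following the short walks in this order, and then the chosen path, leads from $(u,0)$ to $(v,0)$ within $|t|\le10n$. ∎

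We can now construct the zero product. The factorization step below adapts the classical relation between strong connectivity and irreducibility of generic determinants, see [12], [13].

**Proposition 1.** *If $G$ is strongly connected and nonrigid, then $0\in\mathcal P(\mathcal A)^{24n^2}$.*

*Proof.* A nonrigid component contains a cycle, so $\delta$ is defined. Let $m$ and $L$ be the least multiples of $\delta$ that are at least $n$ and $10n$, respectively. Then $2L+m\le24n-3$. Take $\Gamma,I,r,A_0$ from Lemma 3. If $r=0$, then $A_0^m=0$ and we are done. Assume that $r>0$.

The family $\Gamma$ covers $q=r/\delta$ vertices in each class. The matrix $A_0^m$ is block diagonal with respect to the classes. Each block has a nonsingular principal submatrix indexed by these $q$ vertices, and the total rank is $r$. Hence the $N_0$ block factors as $V_0Z_0$, where $V_0$ has $q$ columns. The rows of $V_0$ and the columns of $Z_0$ indexed by $I\cap N_0$ form nonsingular matrices.

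For $-L<t\le L$, let $W_t$ be the $N_t\times N_{t-1}$ matrix with a new variable on each arc and zeros elsewhere. For $|t|\le L$, let $D_t$ be a diagonal matrix of new variables indexed by $N_t$. Put
$$V=W_0D_{-1}W_{-1}\cdots W_{-L+1}D_{-L}V_0,\qquad Z=Z_0D_LW_L\cdots D_1W_1,$$
and let $F=\det(ZD_0V)$.

The variables correspond to the arcs of the unrolled split graph in the window $|t|\le L$. By Cauchy–Binet, $F$ is multi-affine, and its monomials correspond to linkings of $q$ paths across the window. The coefficient of a linking is, up to sign, the product of the minors of $V_0$ and $Z_0$ at its end sets. In particular, the linking $\Lambda$ that follows $\Gamma$ occurs in $F$. Reversing $\Lambda$ gives the unrolled residual graph in the window.

We show that all variables of $D_0$ lie in one irreducible factor of $F$. Let $\gamma$ be a simple residual cycle in the window. The symmetric difference $\Lambda\triangle\gamma$ is a $0/1$ flow with the same sources and sinks as $\Lambda$. It is therefore a linking with the same end sets, and it also occurs in $F$. In particular, every variable of $\gamma$ occurs in $F$.

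Write $F=gh$ with $g$ irreducible, and let $\gamma'$ consist of the arcs of $\gamma$ whose variables occur in $g$. Combining the $g$-part of the monomial of $\Lambda\triangle\gamma$ with the $h$-part of the monomial of $\Lambda$ shows that $\Lambda\triangle\gamma'$ is a linking. Thus $\gamma'$ has equal in- and out-degree at all nodes except possibly the end nodes $(i^-,-L)$ and $(i^+,L)$. These have only one incident arc each, so they do not lie on $\gamma$. It follows that $\gamma'$ is empty or equals $\gamma$. Hence all variables of $\gamma$ lie in one factor.

In the residual graph, each minus node has only one outgoing arc and each plus node has only one incoming arc. Cycles sharing a node therefore share an arc, and all variables on a closed walk lie in one factor. By Lemma 5, some closed walk in the window contains all vertex arcs at time $0$. Thus one irreducible factor $g$ involves every diagonal variable $d_i$ of $D_0$. It involves a whole cycle, so it is not a constant multiple of a variable.

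Each $\partial F/\partial d_i$ is nonzero and free of $d_i$, hence not divisible by $g$. Lemma 2 gives nonzero real values of all variables such that $F=0$ and $\partial F/\partial d_i\ne0$ for all $i$. At this point, $Q=ZD_0V$ is singular, and Jacobi's formula shows that its adjugate is nonzero. Therefore $Q$ has rank $q-1$ and $\operatorname{adj}Q=ab^\top$, where $Qa=0$ and $b^\top Q=0$. The same formula gives
$$0\ne\frac{\partial F}{\partial d_i}=(Va)_i(Z^\top b)_i.$$
Lemma 4 now applies. With $K=VZ$, it yields
$$K\operatorname{diag}(d^q)K\cdots K\operatorname{diag}(d^1)K=VQ(d^q)\cdots Q(d^1)Z=0.$$

The matrix $K$ is the $N_0$ block of a product of $2L+m$ members of $\mathcal P(\mathcal A)$, since each $W_t$ can be completed to such a member and diagonal factors can be absorbed. As $q+1\le n$, some product of at most $n(24n-3)$ factors has zero columns on $N_0$.

Finally, the columns of a product indexed by $N_j$ depend only on the $N_{j+t}\times N_{j+t-1}$ block of its $t$-th factor. These blocks can be chosen independently for different classes $N_j$. For each class, wait at most $\delta-1$ steps until it is mapped to $N_0$, and then use the blocks constructed above. This gives a zero product of length at most $n(24n-3)+\delta-1\le24n^2$. ∎

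### C. The rank formula and its sharpness

The lower bound uses Wielandt's extremal graph for primitive matrices [12].

**Example 1.** For $n\ge2$, let $\mathcal W_n$ have the $*$-arcs $1\to2\to\cdots\to n$ and $n-1\to1$, together with an arc $n\to1$ marked $?$. The largest cycle family uses the last arc, so $\sigma(\mathcal W_n)=0$.

A walk from $1$ to $n-1$ with $a$ short cycles and $b$ long cycles has length $n-2+a(n-1)+bn$. This equals $n^2-n-1$ exactly when
$$a(n-1)+bn=(n-1)^2.$$
Then $n-1$ divides $b$ and $b<n-1$, so $b=0$. There is therefore exactly one walk of this length, and it uses only $*$-arcs. Every product of $n^2-n-1$ factors is thus nonzero.

*Proof of Theorem 1.* Order the components $H_1,\dots,H_s$ so that arcs between them lead to larger indices. Let $n_c$ be the number of vertices of $H_c$ and $\sigma_c$ its contribution to $\sigma(\mathcal A)$. Every product is block triangular, so its rank is at least the sum of the ranks of its diagonal blocks. Lemma 1 gives $\rho_k(\mathcal A)\ge\sigma(\mathcal A)$.

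By Lemma 1 and Proposition 1, there is a product $X_c$ of $24n_c^2$ factors whose $c$-th diagonal block has rank $\sigma_c$. Let $U_c$ be the coordinate subspace of $H_c\cup\cdots\cup H_s$, with $U_{s+1}=0$. The subspace $\{x\in U_c\mid X_cx\in U_{c+1}\}$ has codimension $\sigma_c$ in $U_c$. Hence the kernel of $X_s\cdots X_1$ has codimension at most $\sum_c\sigma_c$. This product has $\sum_c24n_c^2\le24n^2$ factors. The last assertion follows from Example 1. ∎

We now compare this with the right-hand side of (1). Call a component *bare* if it is a single cycle of $*$-arcs with no further arcs. Let $\tau(\mathcal A)$ be the number of vertices in bare components.

**Proposition 2.** *For $k\ge2n^2$, the minimum rank in $\mathcal P(\mathcal A^k)$ is $\tau(\mathcal A)$.*

*Proof.* The diagonal block of $\mathcal A^k$ on a bare component is a permutation pattern of $*$'s. Block triangularity gives the lower bound.

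For the upper bound, consider the unique walk belonging to a $*$ entry of $\mathcal A^k$. It visits some vertex $v$ at least $2n+1$ times. The closed walks between consecutive visits can be permuted, so by uniqueness they all equal one walk $\omega$. Every first-return walk $\omega'$ at $v$ of length at most $2n$ also equals $\omega$. Otherwise, we could replace $|\omega'|$ copies of $\omega$ by $|\omega|$ copies of $\omega'$.

These first-return walks include a simple cycle, and they cover all arcs of the component $H$ of $v$. Hence $H$ is bare. No vertex outside $H$ is visited twice, since it would lie on a cycle of length at most $n$, allowing the same exchange. The walk thus makes at most $n-1$ visits outside $H$. Its times in $H$ form an interval, so it is in $H$ at time $n$.

Let $M$ be the $0/1$ matrix with the same zero entries as $\mathcal A$, and let $\Pi$ be the coordinate projection onto the bare components. Then $M^{k-n}\Pi M^n$ vanishes at every $0$ of $\mathcal A^k$ and is positive at every $*$. Its rank is at most $\tau(\mathcal A)$. ∎

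Consequently, symbolic powers give the correct eventual minimum rank exactly when every rigid component containing a cycle is bare. The loss can be total.

**Example 2.** Replace the $?$ in $\mathcal W_n$ by $*$. The resulting pattern $\mathcal A$ has $\sigma(\mathcal A)=n$ and $\tau(\mathcal A)=0$. Every matrix in $\mathcal P(\mathcal A)^k$ is invertible, yet $\mathcal P(\mathcal A^k)$ contains the zero matrix for all $k\ge2n^2$.

## III. Applications

In this section, we consider the system
$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\tag{2}$$
with $n$ states and $p$ outputs. At each time, its matrices are arbitrary members of $\mathcal P(\mathcal A)$, $\mathcal P(\mathcal B)$ and $\mathcal P(\mathcal C)$.

### A. Deadbeat parameter schedules

**Definition 2.** A *deadbeat schedule* for $\mathcal A$ is a finite sequence of matrices $A(t)\in\mathcal P(\mathcal A)$ that takes every initial state of (2) to zero when $u=0$.

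**Theorem 2.** *A deadbeat schedule exists if and only if no rigid component contains a cycle. In that case, one of length $24n^2$ exists. For every $n\geq 2$, some such pattern requires length at least $n^2-n$.*

*Proof.* The graph condition says that $\sigma(\mathcal A)=0$. Apply Theorem 1 and Example 1. ∎

**Remark 1.** If all diagonal entries are $?$, as in the network classes of [2], then the loops form a largest cycle family in every component. No component is rigid, so a deadbeat schedule always exists.

**Remark 2.** Time variation is essential in general. Each member of $\mathcal P(\mathcal W_n)$ has characteristic polynomial $s^n-\alpha s-\beta$ with $\alpha\neq0$. All its powers therefore have rank at least $n-1$, although $\mathcal W_n$ has a deadbeat schedule.

### B. Output reachability

Numbering the matrices backwards in time, the outputs of (2) reachable from the zero state in $k$ steps form the column space of
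$$R_k=\begin{bmatrix}CB_1&CA_1B_2&\cdots&CA_1\cdots A_{k-1}B_k\end{bmatrix}.$$

**Definition 3.** Let $\mu_k$ be the minimum rank of $R_k$ over all admissible matrices. The *guaranteed output dimension* is the limit $\mu\le p$ of the nondecreasing sequence $\mu_k$.

The argument of [2, Theorem 6] places $R_k$ in the class of $[\,\mathcal C\mathcal B\ \cdots\ \mathcal C\mathcal A^{k-1}\mathcal B\,]$, and so gives a lower bound on $\mu$. In view of Theorem 1, one might hope to replace that bound by an exact formula. The next theorem shows where this becomes impossible.

**Theorem 3.** *Given $\mathcal A,\mathcal B,\mathcal C$, with no restriction on the numbers of states and inputs, the following hold.*

1. *It is decidable whether $\mu=p$, and whether $\mu\ge p-1$. In particular, $\mu$ is computable for $p\le2$.*
2. *For each fixed $p\ge3$, it is undecidable whether $\mu\ge p-2$.*

*Proof of 1).* Let $d\in\{1,2\}$ with $d\le p$. We have $\mu\le p-d$ exactly when there are arbitrarily long admissible sequences satisfying
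$$X_0=YC,\qquad X_t=X_{t-1}A_t,\qquad X_tB_{t+1}=0,\tag{3}$$
where $Y\in\mathbb R^{d\times p}$ has rank $d$. The *type* of a matrix with $d$ rows records which columns are zero and which nonzero columns are parallel.

We claim that if $X,\tilde X$ have the same type and $M\in\mathcal P(\mathcal M)$, then $XM$ and $\tilde X\tilde M$ have the same type for some $\tilde M\in\mathcal P(\mathcal M)$. Choose a bijection $\varphi$ of the lines through the origin of $\mathbb R^d$ that carries the column lines of $X$ to the corresponding ones of $\tilde X$. In a column of $XM$, group the terms by their lines. Suppose that the groups with nonzero sum lie on $\ell_1,\dots,\ell_h$.

By rescaling the coefficients with nonzero factors, we can make the corresponding groups for $\tilde X$ sum to any nonzero vectors on $\varphi(\ell_1),\dots,\varphi(\ell_h)$, while the other groups sum to zero. The possible sums of nonzero vectors on $h$ distinct lines are:

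- only zero, if $h=0$;
- the nonzero vectors on the line, if $h=1$;
- the vectors outside both lines, if $h=2$;
- all of $\mathbb R^2$, if $h\ge3$.

The last case holds because the linear relation among three pairwise independent vectors in $\mathbb R^2$ has no zero coefficient. In every case, the new column can be made zero if the old one is zero, and can otherwise be made to span the $\varphi$-image of the old line. This proves the claim.

The possible successor types in (3), and the solvability of $XB=0$, therefore depend only on the type of $X$. Form the finite transition graph on the types for which $XB=0$ is solvable. This graph and its initial types are computable by Tarski's theorem [14]. Arbitrarily long sequences exist exactly when a cycle is reachable from an initial type.

*Proof of 2).* It suffices to treat $p=3$, since adjoining a separate scalar system with patterns $(0,*,*)$ raises both $p$ and $\mu$ by one. We use the undecidability of halting for two-counter machines started with zero counters [15], together with von Staudt's classical encoding of arithmetic by collinearity [16].

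Encode a machine configuration by a vector $\xi$ containing the two counters and indicators of the noninitial instructions. The initial configuration is $\xi=0$. For a counter $c$, the equations $\zeta=1-cu$ and $c\zeta=0$ are solvable and force $\zeta$ to be the indicator of $c=0$. The successor configuration is a polynomial function of $\xi$ and these indicators.

Adding the requirement that the halting indicator vanish, we obtain a finite system $\Psi$ of integer polynomial equations in $\xi$, $\xi'$ and auxiliary variables. If $\xi$ encodes a configuration, then $\Psi$ is solvable exactly when that configuration is not halting, and $\xi'$ must then encode its successor. With further auxiliary variables, we may assume that each equation has the form $x=1$, $x+y=z$ or $xy=z$.

Introduce states $h,v,w$, and a state $[x,y]$ for each ordered pair of symbols among $0$, $1$ and the variables of $\Psi$. The columns of $\mathcal C$ are as follows.

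| State | Column of $\mathcal C$ |
|---|---|
| $h$ | $(*,0,0)^\top$ |
| $v$ | $(0,*,0)^\top$ |
| $w$ | $(*,*,0)^\top$ |
| $[1,1]$ | $(*,*,*)^\top$ |
| $[0,0]$ and each $[\xi_i,\xi_i]$ | $(0,0,*)^\top$ |
| all others | $(?,?,*)^\top$ |

Put $X_0=C$ and $X_t=X_{t-1}A_t$, and identify each state with its column in $X_t$. Choose $\mathcal A$ to encode the following updates:

- each of $h,v,w,[0,0],[1,1]$ becomes a nonzero multiple of itself;
- each $[\xi_i,\xi_i]$ becomes a nonzero multiple of $[\xi_i',\xi_i']$;
- every other column becomes ${?}\cdot h+{?}\cdot v+{*}\cdot[0,0]$.

The condition $X_tB_{t+1}=0$ can impose a constraint $\alpha\in\operatorname{span}(\beta,\gamma)$. For this, use a column of $\mathcal B$ with $*$ in row $\alpha$, with $?$ in rows $\beta,\gamma$, and with zeros elsewhere. Trivial constraints with $\alpha\in\{\beta,\gamma\}$ are omitted. For all symbols $x,y$, impose
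$$\begin{aligned}w&\in\operatorname{span}([0,0],[1,1]),&[x,x]&\in\operatorname{span}([0,0],w),\\ [x,y]&\in\operatorname{span}([x,x],v),&[x,y]&\in\operatorname{span}([y,y],h).\end{aligned}\tag{4}$$
For the equations $x=1$, $x+y=z$ and $xy=z$ of $\Psi$, impose, respectively,
$$[x,x]\in\operatorname{span}([1,1]),\quad [x,z]\in\operatorname{span}([0,y],w),\quad [x,z]\in\operatorname{span}([0,0],[1,y]).\tag{5}$$

After scaling the rows of $C$, the columns $h,v,[0,0],[1,1]$ are at all times nonzero multiples of $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. Every column $[x,y]$ has a nonzero third entry, while $w$ is nonzero with third entry zero. Thus (4) holds exactly when $w$ is parallel to $(1,1,0)$ and there are real values $\hat x$, with $\hat0=0$ and $\hat1=1$, such that each $[x,y]$ is parallel to $(\hat x,\hat y,1)$. The constraints (5) then say exactly that these values solve $\Psi$.

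The value of $\xi$ is zero at time $0$. At each later time, it is the preceding value of $\xi'$. The patterns $\mathcal A$ and $\mathcal C$ leave the values of all other variables free. Hence $R_k=0$ is possible exactly when the machine executes at least $k$ steps. Therefore $\mu\ge1$ if and only if the machine halts. ∎

**Remark 3.** Each $\mu_k$ is computable by Tarski's theorem. For three outputs, the first $k$ with $\mu_k=\mu$ therefore has no computable bound in terms of the numbers of states and inputs. This concerns independent factors, as in (1). The time-invariant problem of [2] has horizon $n$ and is decidable.

## IV. Conclusion

We have determined how much rank information is lost by large symbolic powers of a pattern matrix. The true minimum rank of long products is $\sigma(\mathcal A)$, whereas symbolic powers retain only $\tau(\mathcal A)$. The true value is computable in polynomial time and is reached after quadratically many factors, which is the optimal order. With inputs and outputs, the corresponding worst-case rank is computable for two outputs but not for three. We have not optimized the constant $24$ in Theorem 1, and the exact worst-case length between $n^2-n$ and $24n^2$ remains open.
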